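# A Short Proof of Convergence for Delay-Adaptive Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed asynchronous stochastic gradient descent (DASGD) works with gradients that may be arbitrarily stale. Ren, Zhou, Qiu, Deshpande, and Kalagnanam (2020) showed that, with a delay-adaptive step-size, it converges almost surely on variationally coherent problems. Their argument finds a convergent subsequence and then compares the iterates with an ODE. We give a short, self-contained proof of their theorem. It shows that three nonnegative series have finite expectation, each bound giving the next. The only probabilistic tools are conditional expectation and monotone convergence.

## 1 Introduction

When many workers update a shared parameter without waiting for one another, a gradient may be applied long after it was requested. Ren et al. (2020) proposed a step-size that shrinks with the age of the gradient. Their main result (Theorem 4.3 there) states that, for variationally coherent problems on a compact convex set, the iterates converge almost surely (a.s.) to the solution set under any delays that finitely many workers can produce. We give a simpler proof of this result. Their separate truncation algorithm for unbounded domains is not considered here.

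### Related Work and Our Contributions

The only earlier proof of the theorem that we know is the original one, which we describe from its published outline. It first extracts a subsequence converging to the solution set. It then analyzes a mean-flow ODE and shows that the interpolated iterates form an asymptotic pseudotrajectory of it (Benaïm 1999). Finally, it invokes a theorem of Zhou et al. (2021).

Shorter arguments exist in neighboring settings. Without delays, Zhou et al. (2020) replace the ODE by Gladyshev's almost-supermartingale lemma, and Jastrzębski and Pytlak (2026) extend their analysis to nonsmooth objectives. That route still needs a recurrence argument, based on a martingale law of large numbers, and a "reciprocity" property of the energy function. Another route starts from a weighted summability estimate and combines martingale convergence with a study of excursions between two levels (Orabona 2020; Li and Milzarek 2022). For unconstrained problems with polynomial delays, Zhou et al. (2021, Section 3) prove such an estimate and deduce that the gradient vanishes in mean square. They note that the convergence is almost sure if the sampled gradients are a.s. bounded. Their estimate is the closest precedent for our Lemma 3.3 and Proposition 4.1.

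Let $h(x)=\langle\nabla f(x),x-x^*\rangle$ be the gap in the coherence inequality. Our proof shows, in this order, that the series

$$
\sum_n\alpha_n\|X_n-X_{s(n)}\|,\qquad \sum_n\alpha_n h(X_n),\qquad \sum_n\big|h(X_{n+1})^2-h(X_n)^2\big|
$$

have finite expectation. By the third, $h(X_n)$ converges, and by the second its limit is zero. We need no ODE, recurrence step, excursion argument, reciprocity property, or martingale limit theorem.

The individual devices have precedents. The energy function is that of Ren et al. (2020) and Zhou et al. (2020), and its one-step bound is standard for dual averaging (Nesterov 2009). Controlling a function through the variation of one of its powers is familiar from work on Barbălat's lemma (Tao 1997; Farkas and Wegner 2016). Bottou (1998) uses a related estimate for the squared gradient norm, followed by quasi-martingale convergence. Our contribution is to see that, for the delay-adaptive algorithm, both the delay error and the increments of the squared gap are *absolutely* summable, so that no such convergence theory is needed.

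## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D$. The problem is

$$
\text{minimize } f(x)=\mathbb E[F(x;\omega)]\quad\text{over } x\in\mathcal X, \tag{Opt}
$$

and $\mathcal X^*$ denotes its solution set. We write $v(x)=\mathbb E[\nabla F(x;\omega)]$ for the mean gradient.

### Assumptions

**Assumption 1.** The function $F(\cdot\,;\omega)$ is differentiable for almost every $\omega$, and there are constants $V,L$ such that, for all $x,y\in\mathcal X$,

$$
\mathbb E\|\nabla F(x;\omega)\|^2\le V^2,\qquad \|v(x)-v(y)\|\le L\|x-y\|.
$$

**Assumption 2.** There is an $x^*\in\mathcal X^*$ such that

$$
h(x):=\langle v(x),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X, \tag{VC}
$$

with equality only if $x\in\mathcal X^*$.

Assumption 1 is that of Ren et al. Their "bounded second moments" means bounded uniformly in $x$, as written explicitly in Zhou et al. (2020, 2021). Section 5 shows that the theorem would be false if the moments were merely finite at each point. Assumption 2 is implied by their variational coherence assumption, which imposes (VC) at every minimizer.

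Since $\|v\|\le V$, the function $h$ is Lipschitz on $\mathcal X$ with constant $M=LD+V$.

### Delay-Adaptive DASGD

The gradient applied at iteration $n$ was computed at iterate number $s(n)\in\{0,\dots,n\}$. Fix $0<c<1$ and $Y_0\in\mathbb R^d$. The algorithm is

$$
X_n=\mathrm{Proj}_{\mathcal X}(Y_n),\qquad g_n=\nabla F(X_{s(n)};\omega_{n+1}),\qquad Y_{n+1}=Y_n-\alpha_ng_n,
$$

where the samples $\omega_n$ are i.i.d. and

$$
\alpha_n=\frac1{n\log n\log\log n+n^{c\log n/\log s(n)}}. \tag{1}
$$

Ren et al. denote this step-size by $\alpha_{n+1}$.

Formula (1) needs a convention when $n$ or $s(n)$ is very small. Fix any $n_0\ge16$. The step-sizes with $n<n_0$ are arbitrary nonnegative constants. For $n\ge n_0$ we use (1), read as $0$ if $s(n)\le1$. For a fixed delay sequence with $s(n)\to\infty$, as in Ren et al., taking $n_0$ large covers every way of filling in the undefined step-sizes.

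We also allow random delays. We require only a filtration $(\mathcal F_n)$ such that $s(n)$ and $\omega_n$ are $\mathcal F_n$-measurable and $\omega_{n+1}$ is independent of $\mathcal F_n$. For a fixed delay sequence, take $\mathcal F_n=\sigma(\omega_1,\dots,\omega_n)$. Then $\alpha_n$, $X_n$ and $X_{s(n)}$ are $\mathcal F_n$-measurable, and

$$
\mathbb E[g_n\mid\mathcal F_n]=v(X_{s(n)}),\qquad \mathbb E[\|g_n\|\mid\mathcal F_n]\le V,\qquad \mathbb E\|g_n\|^2\le V^2. \tag{2}
$$

Projection onto $\mathcal X$ is nonexpansive, so

$$
\|X_{n+1}-X_n\|\le\alpha_n\|g_n\|. \tag{3}
$$

## 3 Step-size and Delay

### The Delay Sequence

Call an index $n$ *fresh* if $s(n)\ge n^c$. We use one property of the delays.

**Assumption 3.** Almost surely, the fresh indices have positive lower density:

$$
\liminf_{N\to\infty}\frac1N\,\#\{n\le N: s(n)\ge n^c\}>0.
$$

In a master–worker or shared-memory system with $K$ workers, no iterate is used more than $K$ times. This is condition (i) below. Condition (ii) is the consequence of (i) that Ren et al. list as a hypothesis of their theorem.

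**Lemma 3.1.** *Each of the following implies Assumption 3:*

*(i) $s$ takes each value at most $K$ times;*

*(ii) for all large $N$, at least $N/2$ indices $n\le N$ satisfy $s(n)\ge n/(2K)$.*

*Proof.* An index $n\le N$ that is not fresh has $s(n)<N^c$. Under (i), there are at most $K(N^c+1)=o(N)$ such indices. For (ii), note that $n/(2K)\ge n^c$ for large $n$. □

### Properties of the Step-size

Put $\beta_n=1/(n\log n\log\log n)$. For $n\ge n_0$, this sequence is decreasing and

$$
\alpha_n\le\beta_n\le\frac1n,\qquad \alpha_n\le\frac1{n^2}\ \text{ if } s(n)<n^{c/2},\qquad \alpha_n\ge\frac{\beta_n}2\ \text{ if } s(n)\ge n^c. \tag{4}
$$

Indeed, the exponent $c\log n/\log s(n)$ in (1) exceeds $2$ when $2\le s(n)<n^{c/2}$, and it is at most $1$ when $s(n)\ge n^c$. The first bound in (4), together with (2), gives

$$
S:=\sum_n\mathbb E\big[\alpha_n^2\|g_n\|^2\big]<\infty.
$$

**Lemma 3.2.** *Under Assumption 3, $\sum_n\alpha_n=\infty$ a.s.*

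*Proof.* List the fresh indices that are at least $n_0$ as $n_1<n_2<\cdots$. Positive lower density gives an integer $C$, possibly random, with $n_j\le Cj$ for all $j\ge1$. By (4) and the integral test, $\sum_n\alpha_n\ge\frac12\sum_j\beta_{Cj}=\infty$. □

The next lemma bounds the first series. A very old gradient receives a summable step-size. For any other gradient, the iterate has barely moved since it was requested.

**Lemma 3.3.** *Under Assumption 1, $\;B:=\sum_n\mathbb E\big[\alpha_n\|X_n-X_{s(n)}\|\big]<\infty$.*

*Proof.* Each term is finite, so we may take $n$ large enough that $m=\lceil n^{c/2}\rceil\ge n_0$. Treating the cases $s(n)<m$ and $s(n)\ge m$ separately, we get from (3) and (4) that

$$
\alpha_n\|X_n-X_{s(n)}\|\le\frac D{n^2}+\beta_n\sum_{k=m}^{n-1}\beta_k\|g_k\|.
$$

Since $\sum_{k=2}^n1/k\le\log n$ and $\log m\ge\frac c2\log n$,

$$
\sum_{k=m}^{n-1}\beta_k\le\frac{\log n}{\log m\,\log\log m}=O\Big(\frac1{\log\log n}\Big).
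$$

As $\mathbb E\|g_k\|\le V$, the $n$-th term of $B$ is $O\big(1/(n\log n\,(\log\log n)^2)\big)$. This is summable by the integral test, with antiderivative $-1/\log\log t$. □

## 4 Convergence Analysis

### Energy Function

Define

$$
E_n=\|Y_n-x^*\|^2-\|Y_n-X_n\|^2.
$$

Because $X_n$ is the point of $\mathcal X$ nearest to $Y_n$, we have $E_n\ge0$. Telescoping $E_n$ bounds the second series.

**Proposition 4.1.** *Under Assumptions 1 and 2, $\;A:=\sum_n\mathbb E[\alpha_nh(X_n)]<\infty$.*

*Proof.* The function $y\mapsto\|y-x^*\|^2-\|y-X_{n+1}\|^2$ is affine, with gradient $2(X_{n+1}-x^*)$. Its value at $Y_{n+1}$ is $E_{n+1}$. Its value at $Y_n$ is at most $E_n$, because $\|Y_n-X_{n+1}\|\ge\|Y_n-X_n\|$. Using (3), we obtain

$$
E_{n+1}-E_n\le-2\alpha_n\langle g_n,X_{n+1}-x^*\rangle\le-2\alpha_n\langle g_n,X_n-x^*\rangle+2\alpha_n^2\|g_n\|^2.
$$

Sum over $n<N$, use $E_N\ge0$, and take expectations:

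$$
\sum_{n<N}\mathbb E\big[\alpha_n\langle g_n,X_n-x^*\rangle\big]\le\tfrac12E_0+S.
$$

By (2), we may replace $g_n$ on the left by $v(X_{s(n)})$. Moreover,

$$
\langle v(X_{s(n)}),X_n-x^*\rangle\ge h(X_n)-LD\,\|X_n-X_{s(n)}\|.
$$

Letting $N\to\infty$ gives $A\le\frac12E_0+S+LDB$, which is finite by Lemma 3.3. □

### Convergence of Iterates

**Theorem 4.2** (Ren et al. 2020, Theorem 4.3). *Under Assumptions 1–3, delay-adaptive DASGD satisfies*

$$
\operatorname{dist}(X_n,\mathcal X^*)\to0\quad\text{almost surely.}
$$

*In particular, under Assumptions 1 and 2 this holds for every $c\in(0,1)$ and every delay sequence of a master–worker or shared-memory system with finitely many workers.*

*Proof.* Write $h_n=h(X_n)\ge0$. By (3), $|h_{n+1}-h_n|\le M\alpha_n\|g_n\|$. The identity

$$
h_{n+1}^2-h_n^2=2h_n(h_{n+1}-h_n)+(h_{n+1}-h_n)^2
$$

therefore gives

$$
|h_{n+1}^2-h_n^2|\le2M\alpha_nh_n\|g_n\|+M^2\alpha_n^2\|g_n\|^2.
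$$

The factor $\alpha_nh_n$ is $\mathcal F_n$-measurable, so (2) and Proposition 4.1 yield

$$
\mathbb E\sum_n|h_{n+1}^2-h_n^2|\le2MVA+M^2S<\infty.
$$

Thus, almost surely, $h_n^2$ has absolutely summable increments, and so $h_n$ converges. Also almost surely, $\sum_n\alpha_nh_n<\infty$ by Proposition 4.1 and $\sum_n\alpha_n=\infty$ by Lemma 3.2. The limit of $h_n$ must then be $0$.

Every cluster point of $(X_n)$ is therefore a zero of the continuous function $h$, and lies in $\mathcal X^*$ by Assumption 2. Since $\mathcal X$ is compact, $\operatorname{dist}(X_n,\mathcal X^*)\to0$. The last assertion follows from Lemma 3.1. □

## 5 Remarks on the Assumptions

Nothing in this section is used in the proof above.

### The Moment Bound Must Be Uniform

Ren et al. ask for bounded second moments, but their accompanying formula omits the supremum over $x$. The following example shows that the supremum is needed.

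Take $\mathcal X=[0,1]$, $s(n)=n$, and positive initial step-sizes. Let $x_n=2^{-n-1}$ and $Y_0=x_0$. Choose smooth functions $\phi_n$, supported in the disjoint intervals $[\frac34x_n,\frac54x_n]$, with

$$
|\phi_n(x)|\le x^2,\qquad \phi_n'(x_n)=1+\frac{x_n-x_{n+1}}{\alpha_n}.
$$

Both conditions can be met by making the support narrow enough. For $\omega$ uniform on $(0,1)$, set

$$
\xi_n(\omega)=1-2^{n+2}\,\mathbf 1\{\omega\le2^{-n-2}\},\qquad F(x;\omega)=-x+\sum_{n\ge0}\xi_n(\omega)\phi_n(x).
$$

For each $\omega$, the sequence $\xi_n(\omega)$ is bounded, so $F(\cdot\,;\omega)$ is differentiable everywhere, including at $0$. Each $\xi_n$ is a bounded random variable with mean zero. Hence the gradient has a finite second moment at every point, $f(x)=-x$, $v\equiv-1$, and (VC) holds with $\mathcal X^*=\{1\}$.

With probability at least $1-\sum_{n\ge0}2^{-n-2}=\frac12$, we have $\xi_n(\omega_{n+1})=1$ for every $n$. On this event, induction gives $Y_n=X_n=x_n$, so the iterates converge to the maximizer $0$.

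### Reciprocity

The earlier energy arguments rely on the property that $\mathrm{Proj}_{\mathcal X}(y_n)\to x^*$ forces the energy at $y_n$ to vanish. See Lemma 4.1(2) of Ren et al. (2020) and Assumption 3 of Zhou et al. (2020).

This property can fail for unbounded sequences. On the unit disc with $\mathcal X^*=\{(1,0)\}$, take $y_n=n^2(\cos\frac1n,\sin\frac1n)$. The projections tend to $(1,0)$, but the energy equals $2n^2(1-\cos\frac1n)\to1$. Our proof never needs $E_n\to0$, so it applies to every compact convex $\mathcal X$.

### Heavy-Tailed Noise

Theorem 4.2 remains true if the moment bound is weakened to $\mathbb E\|\nabla F(x;\omega)\|^q\le V^q$ for some $q\in(1,2)$. Second moments were used only to sum the expectations of $\alpha_n\|g_n\|\,\|X_{n+1}-X_n\|$, in Proposition 4.1, and of $\|X_{n+1}-X_n\|^2$, in Theorem 4.2. Since $\|X_{n+1}-X_n\|\le\min(D,\alpha_n\|g_n\|)$, both quantities are at most $D^{2-q}(\alpha_n\|g_n\|)^q$. The expectation of this bound is $O(n^{-q})$, which is summable.

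## 6 Conclusion

Almost sure convergence of delay-adaptive DASGD follows from three estimates. The step-size makes the delay error summable. The energy inequality then makes the weighted gap summable. That bound gives the squared gap finite total variation, which forces the whole sequence of iterates to approach the solution set.
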